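# The Price of Detailed Balance: Markov Order on a Fixed Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorban, Gorban and Judge proved that chains with detailed balance generate the whole Markov order. Their reduction introduces new transitions. We determine how much of it survives when the transition graph is prescribed, for finite continuous-time chains with a fixed positive equilibrium and arbitrary time-dependent rates. The two orders coincide exactly when every block of the graph is complete. On any graph, the ratio of a transition probability to the equilibrium probability of its target is at most the inverse $l_2$ length of the best connecting path. With detailed balance the optimum is the inverse $l_1$ length. For uniform equilibrium, the largest transition probability over distance $d$, among all graphs, is $(1+o(1))/\sqrt{2\pi d}$, against the known value $1/(d+1)$ with detailed balance. For uniform equilibrium on $n$ states, the largest ratio between the two optimal transition probabilities is $(1+o(1))\sqrt{n/(4\pi)}$. A directed ring with constant rates attains both asymptotics.

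## 1. Introduction

### 1.1. A Bit of History: Cycles and Pairs

Probability can move by exchange between two states or by circulation around a cycle.

Horn [1] proposed describing a kinetic system by the set of states it can attain. For Markov chains with a given equilibrium, these attainable regions were studied by A.N. Gorban [2] and Zylka [3].

In 2010, Gorban, Gorban and Judge [4] organized these regions into the *Markov order* and showed that circulation adds nothing to it. Every velocity of a general chain is also a velocity of a chain with detailed balance and the same equilibrium. This local equivalence was extended to nonlinear kinetics in [5]. Lostaglio and Korzekwa [6] proved that finite sequences of two-state relaxations realize the global order.

The simulating chain may connect states that the original chain does not connect. In kinetics, however, the list of possible transitions, the *mechanism*, is usually known better than the rates, and attainable regions depend on it [4, Section 8.1]. It is therefore natural to try to strengthen the equivalence so that it preserves the mechanism, at least approximately.

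Pairwise exchange on a fixed graph has its own literature [7–10]. Gollin et al. [9], answering a question of Gantert, proved that averaging along edges delivers at most $1/(d+1)$ of a unit mass to a vertex at distance $d$. To our knowledge, the corresponding problem without detailed balance has not been solved.

### 1.2. Key Points

The exact equivalence preserves a mechanism if and only if all its blocks are complete graphs (Theorem 1). To simulate a ring of $n$ states from all initial distributions, all $n(n-1)/2$ exchanges are needed.

Our main results measure the loss on an arbitrary mechanism, for processes that start in a single state. Let $\ell_1$ and $\ell_2$ be the least $l_1$ and $l_2$ norms of the equilibrium probabilities along a path from that state to a state $y$.

| Quantity | Detailed balance | General processes |
|---|---|---|
| Largest $p_y/p_y^*$, any equilibrium | $1/\ell_1$ | at most $1/\ell_2$ |
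| Largest probability of a state at distance $d$ | $1/(d+1)$ | $(1+o(1))/\sqrt{2\pi d}$ |
| Least Shannon entropy with probability at least $1-d^{-1/4}$ at distance $\ge d$ | $\ln(ed)+o(1)$ | $\frac12\ln(2\pi ed)+o(1)$ |

In the last two rows the equilibrium is uniform and the optimum is taken over all mechanisms. The column for detailed balance is contained in [9] or follows quickly from its method. The last column is new. Its bounds do not depend on the rates, the elapsed time, the degrees or the cycle lengths.

It follows that detailed balance reduces an optimal transition probability by a factor of at most $\sqrt n$. For uniform equilibrium the worst factor is asymptotically $\sqrt{n/(4\pi)}$.

### 1.3. Structure of the Paper

Section 2 introduces attainable regions and an invariance lemma. Section 3 treats exact equivalence, Section 4 general equilibria, and Section 5 the uniform equilibrium. Section 6 discusses related bounds and the origins of the method. The proof of the sharp Gaussian bound is in the Appendix.

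## 2. Markov Processes on a Mechanism

### 2.1. Attainable Regions

A *mechanism* is a connected undirected graph $G$ on a set $V$ of $n\ge2$ states. Fix a positive equilibrium $P^*$ and write
$$w_i=p_i^*,\qquad x_i=p_i/w_i,\qquad P(I)=\sum_{i\in I}p_i .$$
A *process on $G$* is a solution of the master equation
$$\frac{dp_i}{dt}=\sum_{j\ne i}q_{ij}(t)\,w_j\,(x_j-x_i),\qquad \sum_{j\ne i}q_{ij}(t)w_j=\sum_{j\ne i}q_{ji}(t)w_i. \tag{1}$$
The rate $q_{ij}\ge0$ of the transition $j\to i$ is measurable, is bounded on bounded time intervals, and vanishes unless $ij$ is an edge. The process has *detailed balance* if $q_{ij}w_j=q_{ji}w_i$ at all times.

**Definition.** The *attainable region* $\mathcal A_G(P)$ is the closure of the set of distributions reached from $P$ by processes on $G$. The region $\mathcal A^{\rm db}_G(P)$ is defined in the same way using processes with detailed balance.

For the complete graph, $\mathcal A_G(P)$ consists of the distributions below $P$ in the Markov order. Each region is invariant under the processes that define it. The evolution operators of (1) are stochastic matrices, so they do not increase $l_1$ distances.

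### 2.2. Cycles and Invariant Polyhedra

By a *cycle* we mean a simple directed cycle along edges of $G$, with length two allowed. At each time the equilibrium flux $q_{ij}w_j$ is a circulation. It is therefore a non-negative combination of unit fluxes around cycles. With detailed balance, cycles of length two suffice.

For a function $\varphi$ on $V$, the unit flux around $C=(v_1,\ldots,v_k)$ contributes to the derivative of $\langle P,\varphi\rangle=\sum_vp_v\varphi_v$ the amount
$$D_C(\varphi)=\sum_{j=1}^k\varphi_{v_j}(x_{v_{j-1}}-x_{v_j}),\qquad v_0=v_k .$$

Write $D_C(I)$ when $\varphi$ is the indicator of a set $I$. This is zero if $I$ contains all or none of $C$. Otherwise $C$ splits into maximal segments inside $I$, called *arcs*, and maximal segments outside $I$, called *gaps*. Telescoping gives
$$D_C(I)=\sum_{\rm arcs}(x_a-x_c)=\sum_{\rm gaps}(x_a-x_c). \tag{2}$$
For an arc, $a$ is its predecessor and $c$ is its last state. For a gap, $c$ is its predecessor and $a$ is its last state. In both cases $a\notin I$ and $c\in I$. For $0\le\varphi\le1$ we also have
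$$D_C(\varphi)=\int_0^1D_C(\{\varphi>z\})\,dz. \tag{3}$$

**Lemma 1.** *Let $P(t)$ be a process on $G$, let $\Lambda$ be a finite family of functions on $V$, and let $F:\Lambda\to\mathbb R$. Put*
$$g(t)=\max_{\varphi\in\Lambda}\,[\langle P(t),\varphi\rangle-F(\varphi)].$$
*Assume that $g(0)\le0$. Assume also that, whenever $g(t)>0$, every maximizer satisfies $D_C(\varphi)\le0$ for every cycle $C$. Then $g(t)\le0$ for all $t$. With detailed balance, only cycles of length two need to be checked.*

*Proof.* Both $g$ and $P$ are locally Lipschitz. Where both are differentiable, $\dot g=\langle\dot P,\varphi\rangle$ for any maximizer $\varphi$. Hence $\dot g\le0$ almost everywhere on $\{g>0\}$, and $g$ cannot become positive. $\square$

## 3. When Is Detailed Balance Enough?

We use the following published result.

**Local equivalence theorem** ([4, Theorem 2], [5, Theorem 1]). *For a chain with a positive equilibrium and any distribution $P$, there is a chain on the same states, with detailed balance and the same equilibrium, that has the same velocity at $P$. The second chain may use any transitions.*

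Two distinct states lie in a common *block* of $G$ if some cycle, possibly of length two, contains both.

**Theorem 1.** *Let $G$ and $G'$ be mechanisms on $V$, and fix any positive equilibrium. The inclusion $\mathcal A_G(P)\subseteq\mathcal A^{\rm db}_{G'}(P)$ holds for all $P$ if and only if every two states in a common block of $G$ are adjacent in $G'$.*

*Proof.* Suppose that the adjacency condition holds. Apply the local equivalence theorem to the states of each cycle separately. It shows that every velocity on $G$ is a velocity with detailed balance on $G'$.

Let $P(t)$ be a process on $G$, and let $f(t)$ be its $l_1$ distance from $\mathcal A^{\rm db}_{G'}(P(0))$. For almost every $t$ there is a generator $L$ on $G'$, with detailed balance, such that $P(t+h)=e^{hL}P(t)+o(h)$ as $h\downarrow0$. Invariance and contraction give $f(t+h)\le f(t)+o(h)$. Since $f$ is locally Lipschitz and $f(0)=0$, it vanishes identically.

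Conversely, let a cycle $C$ of $G$ contain states $a,c$ that are not adjacent in $G'$. Let $T$ be the set of states strictly between $a$ and $c$ in the direction of $C$. Choose a positive $P$ with distinct ratios $x_i$, in the following decreasing order: the states of $T$, then $a$, then $c$, then all other states. Put $I=T\cup\{c\}$. By (2), $D_C(I)=x_a-x_c>0$. Thus $\mathcal A_G(P)$ contains distributions $R$ arbitrarily close to $P$ with $R(I)>P(I)$.

Take an $l_1$ ball of radius $r$ around $P$ in which this order persists, with all differences at least $\gamma>0$. In this ball, every edge of $G'$ between $I$ and its complement has the larger ratio at its end in $I$. A process with detailed balance on $G'$ therefore cannot increase the probability of $I$ while it stays in the ball.

For such a process, the function $H_2=\sum_iw_ix_i^2$ satisfies
$$\dot H_2=-2\sum_{\{i,j\}}q_{ij}w_j(x_i-x_j)^2 .$$
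This is always non-positive, and it is at most $-\gamma\|\dot P\|_1$ inside the ball. A process that leaves the ball thus lowers $H_2$ by at least $\gamma r$. Hence every $R\in\mathcal A^{\rm db}_{G'}(P)$ sufficiently close to $P$ has $R(I)\le P(I)$, and the inclusion fails. $\square$

## 4. Two Distance Laws

From now on the process starts from the point mass $\delta_o$ at a state $o$. For $r=1,2$ put
$$\ell_r(y)=\min_\Gamma\Big(\sum_{v\in\Gamma}w_v^r\Big)^{1/r},$$
where $\Gamma$ runs over the paths from $o$ to $y$, including both ends. Let $M(y)$ and $M^{\rm db}(y)$ be the maxima of $p_y$ over $\mathcal A_G(\delta_o)$ and $\mathcal A_G^{\rm db}(\delta_o)$.

The first law is a routine weighted version of [9, Proposition 2.1].

**Proposition 1.** *Every $P\in\mathcal A_G^{\rm db}(\delta_o)$ satisfies*
$$P(I)\le1-\prod_{v\in I}\Big(1-\frac{w_v}{\ell_1(v)}\Big)\qquad(I\subseteq V). \tag{4}$$
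*Moreover, $M^{\rm db}(y)=w_y/\ell_1(y)$.*

*Proof.* Apply Lemma 1 to indicators, with $F(I)$ equal to the right side of (4). The inequalities hold initially. A maximizer $I$ with positive value does not contain $o$. Denote its product by $\Pi$, and let $a\notin I$ be adjacent to $c\in I$. Comparison of $I$ with $I\cup\{a\}$ and $I\setminus\{c\}$ gives the two outer inequalities in
$$x_a\le\frac{\Pi}{\ell_1(a)}\le\frac{\Pi}{\ell_1(c)-w_c}\le x_c .$$
The middle one holds because $\ell_1(c)\le\ell_1(a)+w_c$. This proves (4). Relaxation to equilibrium on a minimizing path attains $w_y/\ell_1(y)$ in the limit. $\square$

For a long cycle, the states $a$ and $c$ in (2) can be far apart. We need a family of inequalities that controls both of them by a single threshold.

**Theorem 2.** *For every mechanism, every positive equilibrium and every state $y\ne o$,*
$$M(y)\le\frac{w_y}{\ell_2(y)}. \tag{5}$$
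*If a path attaining $\ell_2(y)$ is a segment of a cycle, then also $M(y)\ge w_y/(\sqrt{12}\,\ell_2(y))$.*

*Proof.* For a non-empty set $I$ define
$$s(I)=\sum_{v\in I}w_v,\qquad \rho(I)=\min_{v\in I}\big(\ell_2(v)^2-w_v^2\big),$$
$$Z(I)=\rho(I)+\frac12s(I)^2+\frac12\sum_{v\in I}w_v^2,\qquad F(I)=\frac{s(I)}{\sqrt{Z(I)}},$$
and put $F(\varnothing)=0$. We prove that $P(I)\le F(I)$ along every process. The case $I=\{y\}$ is (5).

If $o\in I$, then $\rho(I)=0$ and $Z(I)\le s(I)^2$, so $F(I)\ge1$. Thus the inequalities hold initially.

Let $I$ be a maximizer with positive value in Lemma 1, and write $s=s(I)$, $Z=Z(I)$. Then $I\ne\varnothing$ and $F(I)<1$, so $Z>s^2$. The function
$$f(u)=\frac{s+u}{\sqrt{Z+su}}=\frac1s\left(\sqrt{Z+su}-\frac{Z-s^2}{\sqrt{Z+su}}\right)$$
is therefore concave on $[-s,\infty)$.

Suppose that $a\notin I$ has a neighbour $b\in I$. Then $\rho(I)\le\ell_2(b)^2-w_b^2\le\ell_2(a)^2$. Hence $\rho(I\cup\{a\})\ge\rho(I)-w_a^2$, which gives $Z(I\cup\{a\})\ge Z+sw_a$. By maximality and concavity,
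$$p_a\le F(I\cup\{a\})-F(I)\le f(w_a)-f(0)\le w_af'(0).$$

Now take any $c\in I$. Removing $c$ does not decrease $\rho$, so $Z(I\setminus\{c\})\ge Z-sw_c$ if the smaller set is non-empty. Thus $F(I\setminus\{c\})\le f(-w_c)$. This also holds when $I=\{c\}$, since $f(-s)=0$. Therefore
$$p_c\ge F(I)-F(I\setminus\{c\})\ge f(0)-f(-w_c)\ge w_cf'(0).$$
Every arc in (2) thus has $x_a\le f'(0)\le x_c$, and Lemma 1 applies.

For the lower bound, run the unit flux around the given cycle, directed along the path from $o$ to $y$. The holding time at $v$ is exponential with mean $w_v$. The time of the first departure from $y$ is a sum of independent holding times and has variance $\ell_2(y)^2$. Its density $\psi$ satisfies $p_y(t)\ge w_y\psi(t)$. A density bounded by $h$ has variance at least $1/(12h^2)$, the uniform density being extremal. Hence $\sup\psi\ge1/(\sqrt{12}\,\ell_2(y))$. $\square$

The constant $1$ in (5) cannot be lowered. Indeed, $M\ge M^{\rm db}$, and $\ell_1/\ell_2\to1$ when one weight dominates the path. The lower bound applies to any prescribed proportions of weights along a path: close the path into a ring with one additional state of weight $1/2$.

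**Corollary 1.** *For every positive equilibrium, $M(y)\le\sqrt n\,M^{\rm db}(y)$. For uniform equilibrium and $y$ at graph distance $d$ from $o$,*
$$M(y)\le\frac1{\sqrt{d+1}}=\sqrt{M^{\rm db}(y)}. \tag{6}$$

*Proof.* The Cauchy–Schwarz inequality gives $\ell_1\le\sqrt n\,\ell_2$. In the uniform case $\ell_r=(d+1)^{1/r}/n$. $\square$

## 5. Uniform Equilibrium: The Ring Is Asymptotically Optimal

Throughout this section $p_i^*=1/n$.

### 5.1. The Gaussian Bound

Let $\operatorname{erf}z=\frac2{\sqrt\pi}\int_0^ze^{-u^2}du$.

**Theorem 3.** *There is a sequence $\epsilon_d\to0$ with the following property. For every mechanism with uniform equilibrium, every $P\in\mathcal A_G(\delta_o)$, and every set $I$ of states at distance at least $d\ge1$ from $o$,*
$$P(I)\le(1+\epsilon_d)\operatorname{erf}\frac{|I|}{\sqrt{8d}}. \tag{7}$$
*In particular, $M(y)\le(1+\epsilon_d)/\sqrt{2\pi d}$ for every state $y$ at distance $d$.*

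The proof is given in the Appendix.

The error function in (7) is the probability of the central interval of length $|I|$ under a normal law of variance $d$. Thus no choice of graph or time-dependent rates transports a pulse with asymptotically less spreading than this normal law.

The bound is attained on a ring with unit rates in one direction, where the number of jumps by time $t$ is Poisson with mean $t$. On a ring with at least $2d$ states,
$$M(y)\ge e^{-d}\frac{d^d}{d!}=\frac{1+o(1)}{\sqrt{2\pi d}} \tag{8}$$
at distance $d$. For sets of size of order $\sqrt d$, take $4d$ states and time $t=d+d^{2/3}$, and apply the central limit theorem.

The ring also rules out an approximate equivalence in total variation. On $2d$ states, at time $d$, probability $1-o(1)$ lies within distance $d^{2/3}$ of the state opposite $o$. By (4), processes with detailed balance put only $O(d^{-1/3})$ there.

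**Corollary 2.** *The maximum of $M(y)/M^{\rm db}(y)$, over all mechanisms on $n$ states with uniform equilibrium and all pairs $o,y$, is $(1+o(1))\sqrt{n/(4\pi)}$.*

*Proof.* At distance $d$ the ratio equals $(d+1)M(y)$. The ring with $d=\lfloor n/2\rfloor$ gives the lower bound by (8).

For the upper bound, let $b$ count the integers $j\in\{1,\ldots,d-1\}$ for which exactly one state has distance $j$ from $o$. Then
$$n\ge2+b+2(d-1-b)=2d-b.$$
Each of these $b$ states separates $o$ from $y$. It still does so after every block is completed, because a block remains connected when one state is deleted. Theorem 1 and Proposition 1 therefore give $M(y)\le1/(b+2)$.

If $b\ge n^{3/4}$, the ratio is at most $n^{1/4}$. Otherwise $d\le(1+o(1))n/2$, and Theorem 3 gives the result. $\square$

### 5.2. The Entropy Cost of Transport

Let $S(P)=-\sum_ip_i\ln p_i$. For a process starting from $\delta_o$, this equals the decrease of the Kullback–Leibler divergence from equilibrium. It does not include the dissipation needed to maintain a circulation.

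**Corollary 3.** *Consider all mechanisms with uniform equilibrium and all $P\in\mathcal A_G(\delta_o)$ that put probability at least $1-d^{-1/4}$ at distance at least $d$ from $o$. The infimum of $S(P)$ is $\frac12\ln(2\pi ed)+o(1)$. With detailed balance it is $\ln(ed)+o(1)$.*

*Proof.* Let $R$ be $P$ conditioned on distance at least $d$. Then $S(P)\ge(1-d^{-1/4})S(R)$. Arrange the probabilities of $R$ in decreasing order as a step density $f$ on $[0,\infty)$, with steps of unit length. For fixed $\eta>0$ and large $d$,
$$\int_0^uf\le\min\{1,(1+\eta)\Psi(u/\lambda)\}.$$
In the general case $\Psi(u)=\operatorname{erf}(u/\sqrt8)$ and $\lambda=\sqrt d$. With detailed balance $\Psi(u)=1-e^{-u}$ and $\lambda=d$. For integer $u$ the inequality follows from (7) or (4), and concavity extends it to all $u$.

The Hardy–Littlewood–Pólya majorization inequality, applied to $z\ln z$, gives $S(R)\ge\ln\lambda+h_\eta$. Here $h_\eta$ is the differential entropy of the distribution function $\min\{1,(1+\eta)\Psi\}$. As $\eta\to0$, it tends to $\frac12\ln(2\pi e)$ in the first case and to $1$ in the second. This proves both lower bounds.

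For the first upper bound, use the directed ring of $4d$ states at time $t=d+d^{2/3}$. By Chebyshev's inequality, the probability of distance less than $d$ is $O(d^{-1/3})$. The entropy is at most that of the Poisson law, which is $\frac12\ln(2\pi et)+o(1)$.

For the second, take a path of $d$ states beginning at $o$, and attach many leaves to its other end. Equilibrate the path with each leaf in turn. The $k$th leaf receives $d^{k-1}/(d+1)^k$. As the number of leaves grows, the probability left on the path tends to zero and the entropy tends to $(d+1)\ln(d+1)-d\ln d=\ln(ed)+o(1)$. $\square$

### 5.3. One Distribution Bounds the Whole Trajectory

The square-root comparison holds simultaneously for all states and times.

**Theorem 4.** *Let $P(t)$ be a process on $G$ with uniform equilibrium and $P(0)=\delta_o$. There is $R\in\mathcal A_G^{\rm db}(\delta_o)$ such that $p_v(t)\le2\sqrt n\,r_v$ for all $v$ and $t$.*

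*Proof.* Put $\hat p_v=\sup_tp_v(t)$ and $r_v=\hat p_v/\sum_u\hat p_u$. We first bound the denominator.

Let $p_{(j)}$ be the $j$th largest probability, and put $L_j=p_{(1)}+\dots+p_{(j)}$ and $L_0=0$. The evolution is doubly stochastic, so each $L_j$ is non-increasing. Hence $\dot p_{(j)}\le-\dot L_{j-1}$ almost everywhere. The total upward variation of $p_{(j)}$ is therefore at most $1$, and it is zero for $j=1$.

Take $k=\lceil\sqrt n\rceil$. States with $p_v>1/k$ have ranks at most $k-1$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Consequently,
$$\sum_v\int_0^\infty(\dot p_v)_+\mathbf 1_{\{p_v>1/k\}}\,dt\le k-2,$$
and $\sum_v\hat p_v\le1+n/k+(k-2)\le2\sqrt n$.

It remains to attain $R$. For $0<z\le1$, the set $\{\hat p\ge z\}$ is connected and contains $o$. Indeed, let $W$ be a component that misses $o$. Its outside neighbours always have probability at most some $z'<z$. By (1), the function $\max_{v\in W}p_v(t)$, which starts at zero, cannot increase above $z'$. This is a contradiction.

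There is thus a spanning tree rooted at $o$ along which $r_v$ is non-increasing. Since attainable regions are closed, we may perturb $R$ and assume strict decrease. Put $R(t)=(1-t)\delta_o+tR$ for $\eta\le t\le1$. On the tree edge from a parent $u$ to its child $v$, choose both rates equal to
$$\frac{R(\text{subtree rooted at }v)}{r_u(t)-r_v(t)}.$$
These rates are bounded and have detailed balance, and $R(t)$ solves the resulting master equation. Starting from $\delta_o$ instead of $R(\eta)$ changes the endpoint by at most $2\eta$ in $l_1$. Let $\eta\to0$. $\square$

Under these assumptions, detailed balance costs a factor of at most $2\sqrt n$ in maximizing any non-negative observable. By Corollary 2, this order is optimal.

## 6. History of the Transport Bounds

Häggström [7] proved the bound $1/(d+1)$ for averaging on a line, and Gollin et al. [9] proved it for every graph. We take from [9] the idea of maintaining an inequality for every set and comparing sets that differ in one state. Concave functions of the size of a set are also central to the evolving-set method of Morris and Peres [11].

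Special extremal properties of a directed chain are classical. Aldous and Shepp [12] showed that the Erlang law has the least coefficient of variation among absorption times of homogeneous chains with a given number of states. The maximum of a log-concave density with standard deviation $\sigma$ lies between $1/(\sqrt{12}\sigma)$ and $1/\sigma$ (see [13]). This explains the constants of Theorem 2 for one passage along a cycle. These facts do not bound occupation probabilities under time-dependent rates on a general graph.

Square-root gains from irreversibility are known for mixing times of lifted chains [14, 15]. There the resource is time, whereas our processes have unlimited time and rates. Heat-kernel estimates for non-reversible or inhomogeneous chains, such as [16, 17], involve time and require cycle or functional-inequality hypotheses.

Norris, Peres and Zhai [18] proved that $\sum_v\sup_tp_v(t)=O(\log n)$ for homogeneous reversible chains with uniform equilibrium. The first half of the proof of Theorem 4 is an analogue for general time-dependent processes in continuous time.

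## 7. Conclusion

The reduction to detailed balance in [4] can preserve the mechanism only when all its blocks are complete. On other mechanisms, optimal transition probabilities still agree within a factor of $\sqrt n$. For uniform equilibrium, the directed ring asymptotically gives the largest gap, the largest transition probability over a given distance, and the least entropy of transport.

Two questions remain open here. For arbitrary equilibria, we place the worst ratio only between $(1+o(1))\sqrt{n/(2\pi)}$ and $\sqrt n$. The lower value comes from a ring with one state of weight $1/2$ and equal weights elsewhere. We also do not determine the worst ratio when both the initial distribution and the non-negative observable are arbitrary.

## Appendix

*Proof of Theorem 3.* We apply Lemma 1 to test functions that may pass gradually from $0$ to $1$. A maximizer will have few intermediate values. The front and the back of a pulse must share them, and this produces the sharp constant.

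Fix $0<\varepsilon<1/2$ and let $d$ be large. All implied constants and $o(1)$ terms are uniform over mechanisms, processes and times, but may depend on $\varepsilon$. Since $x_v=np_v$, we compute $D_C$ with $p$ in place of $x$. This does not affect its sign.

**The family of inequalities.** Put
$$\Phi(s)=A\int_0^se^{-(u+\varepsilon)^2}du,$$
with $A$ chosen so that $\Phi(\infty)=1+2\varepsilon$. Define $s_1$ by $\Phi(s_1)=1+\varepsilon$, and let $\theta_0=\Phi'(2s_1)$. On $[0,2s_1]$,
$$\Phi'(s)\ge\theta_0,\qquad-\Phi''(s)=2(s+\varepsilon)\Phi'(s)\ge2\varepsilon\theta_0 .$$

Let $\operatorname{dist}(v)$ be the distance from $o$. Put $d_0=\lceil\varepsilon d\rceil$ and $U=\{v:\operatorname{dist}(v)\ge d_0\}$. For $v\in U$ define
$$m_v=\left[\frac{\varepsilon\theta_0^2d}{4}+8\big(\min\{\operatorname{dist}(v),d\}-d_0\big)\right]^{-1/2}.$$
Then
$$m_v\asymp d^{-1/2},\qquad|m_u-m_v|\le(4+o(1))m_v^3\quad\text{for adjacent }u,v\in U. \tag{9}$$

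Take $\tau=d^{-2/5}$, $K=\lceil d^{1/5}\rceil$ and $b(z)=z(1-z)$. Let $\Lambda$ consist of the functions $\varphi:V\to\{0,1/K,\ldots,1\}$ that vanish outside $U$ and satisfy
$$s(\varphi):=\sum_{v\in U}m_v\varphi_v\le2s_1.$$
Define
$$F(\varphi)=\Phi(s(\varphi))-\tau\sum_{v\in U}m_vb(\varphi_v).$$
We have $F(\varphi)\ge(\theta_0-\tau)s(\varphi)\ge0$ and $o\notin U$. Thus the initial condition of Lemma 1 holds.

Let $\varphi$ be a maximizer with positive value at some time. Write
$$s=s(\varphi),\qquad\theta=\Phi'(s),\qquad\kappa=-\Phi''(s)=2(s+\varepsilon)\theta .$$
From $F(\varphi)<1$ we get $\Phi(s)<1+2\tau s_1<1+\varepsilon$, so $s<s_1$. We must show that $D_C(\varphi)\le0$ for every cycle.

**Step 1. Optimality conditions.** Put
$$\xi_v=p_v-m_v[\theta-\tau(1-2\varphi_v)]\quad(v\in U),\qquad B(u)=\Phi(s)+\theta u-\Phi(s+u).$$
For $s+u\in[0,2s_1]$ we have $B(u)\ge\varepsilon\theta_0u^2$ and $B(u)=\kappa u^2/2+O(|u|^3)$. If $\varphi+h\in\Lambda$, maximality gives
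$$\sum_v\xi_vh_v\le\tau\sum_vm_vh_v^2-B\Big(\sum_vm_vh_v\Big). \tag{10}$$
Changing one coordinate in $U$ by $\pm1/K$ respects the constraint $s(\varphi+h)\le2s_1$. Hence
$$\begin{aligned}\xi_v&\le(\tau m_v-\varepsilon\theta_0m_v^2)/K&&\text{if }\varphi_v<1,\\-\xi_v&\le(\tau m_v-\varepsilon\theta_0m_v^2)/K&&\text{if }\varphi_v>0.\end{aligned} \tag{11}$$

**Step 2. All neighbours of the support lie in $U$.** If $\operatorname{dist}(v)=d_0$, then (6) gives $p_v\le(\varepsilon d)^{-1/2}=\theta_0m_v/2$. If also $\varphi_v>0$, then (11) gives $p_v\ge(\theta_0-2\tau)m_v$. For large $d$ these inequalities are incompatible. Thus $\varphi$ vanishes at distance $d_0$.

**Step 3. There are few intermediate values.** Let $T=\{v:0<\varphi_v<1\}$ and $\sigma=\sum_{v\in T}m_v$. Both perturbations $h=\pm\mathbf 1_T/K$ are admissible, because $\sigma/K\le s<s_1$. Adding the two instances of (10) gives
$$B(\sigma/K)+B(-\sigma/K)\le2\tau\sigma/K^2 .$$
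The lower bound on $B$ implies $\sigma=O(\tau)$. Its Taylor expansion then yields
$$\sigma\le(2+o(1))\frac\tau\kappa,\qquad|T|=O(d^{1/10}). \tag{12}$$

**Step 4. Nearby states are correctly ordered.** Suppose that $a$ and $c$ are joined in $U$ by a path of at most $|T|$ edges, and that $\varphi_a<\varphi_c$. We claim that $p_a<p_c$.

Since $\varphi_c-\varphi_a\ge1/K$,
$$\theta-\tau(1-2\varphi_c)-\tau/K\ \ge\ \theta-\tau(1-2\varphi_a)+\tau/K.$$
Both sides are $O(1)$. Therefore (11) gives
$$p_c-p_a\ge\frac{\varepsilon\theta_0(m_a^2+m_c^2)}K-O(|m_a-m_c|).$$
The first term is of order $d^{-6/5}$. By (9) and (12), the second is $O(d^{-7/5})$. This proves the claim.

**Step 5. Reduction to a pulse of full height.** Suppose first that $\varphi$ has no zero on $C$. For $0<z<1$, every gap of $\{\varphi>z\}$ lies in $T$. Step 4 and the gap form of (2) give $D_C(\{\varphi>z\})\le0$. Hence $D_C(\varphi)\le0$ by (3).

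Otherwise, split the positive values on $C$ into maximal runs. Label one run $1,\ldots,k$, with predecessor $0$ and successor $k+1$, which may be the same state. These states lie in $U$ by Step 2, and $\varphi_0=\varphi_{k+1}=0$. With $\Delta_j=\varphi_{j+1}-\varphi_j$, the contribution of the run is
$$D=\sum_{j=1}^k\varphi_j(p_{j-1}-p_j)=\sum_{j=0}^kp_j\Delta_j .$$
If the run does not contain the value $1$, it lies in $T$. Then Step 4, the arc form of (2), and (3) give $D\le0$.

**Step 6. A pulse of full height.** Assume that the run contains the value $1$. Since $s<s_1$, estimates (9) and (12) give $k=O(\sqrt d)$. Writing $m=m_0$, we therefore have $m_j=(1+o(1))m$ throughout the run.

Put $E=\sum_{j=0}^k\Delta_j^2$. Let $n_1$ states of the run precede its first value $1$, and let $n_2$ follow its last value $1$. Apply the Cauchy–Schwarz inequality to the initial ascent and to the final descent:
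$$E\ge\frac1{n_1+1}+\frac1{n_2+1}\ge\frac4{n_1+n_2+2}.$$
By (12), $n_1+n_2\le(2+o(1))\tau/(\kappa m)$. Since $\tau/(\kappa m)\to\infty$, we obtain
$$E\ge\frac4{|T|+2},\qquad\tau mE\ge(2-o(1))\kappa m^2. \tag{13}$$

By the definition of $\xi$,
$$D=\theta\sum_jm_j\Delta_j-\tau\sum_jm_j(1-2\varphi_j)\Delta_j+\sum_j\xi_j\Delta_j .$$
We estimate these three terms in turn.

For the first, summation by parts and (9) give
$$\theta\sum_{j=0}^km_j\Delta_j=\theta\sum_{j=1}^k\varphi_j(m_{j-1}-m_j)\le(4+o(1))\theta sm^2 .$$

For the second, use the identity $(1-2\varphi_j)\Delta_j=b(\varphi_{j+1})-b(\varphi_j)+\Delta_j^2$. This term equals
$$-\tau\sum_{j=0}^km_j\Delta_j^2-\tau\sum_{j=1}^kb(\varphi_j)(m_{j-1}-m_j)=-(1+o(1))\tau mE+O(\tau|T|m^3).$$
The last error is $o(m^2)$.

For the third, $\Delta_j>0$ implies $\varphi_j<1$, and $\Delta_j<0$ implies $\varphi_j>0$. Thus (11) gives $\xi_j\Delta_j\le\tau m_j|\Delta_j|/K$. At most $2|T|$ indices have $0<|\Delta_j|<1$. By the Cauchy–Schwarz inequality and (13),
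$$\sum_j|\Delta_j|\le E+\sqrt{2|T|E}\le(|T|+2)E.$$
Since $(|T|+2)/K\to0$, the third term is at most $o(1)\,\tau mE$.

Combining the three estimates with (13), we find
$$D\le(4\theta s-2\kappa+o(1))m^2=(-4\varepsilon\theta+o(1))m^2<0 .$$
The hypothesis of Lemma 1 is verified. Hence $\langle P(t),\varphi\rangle\le F(\varphi)$ for all $\varphi\in\Lambda$ and all $t$, and the same inequalities hold on the closure $\mathcal A_G(\delta_o)$.

**Step 7. Return to sets.** Let $I$ lie at distance at least $d$, and put $z=|I|/\sqrt{8d}$. For large $d$ we have $s(\mathbf 1_I)\le z/\sqrt{1-\varepsilon}$. The inequality $P(I)\le\Phi(s(\mathbf 1_I))$ has just been proved when $s(\mathbf 1_I)\le2s_1$. Otherwise its right side exceeds $1$, so it holds as well. By concavity of $\Phi$,
$$P(I)\le\frac{\Phi(z)}{\sqrt{1-\varepsilon}}\le\frac{A\sqrt\pi}{2\sqrt{1-\varepsilon}}\operatorname{erf}z .$$
As $\varepsilon\to0$, we have $A\to2/\sqrt\pi$, so the coefficient tends to $1$. This proves (7). The bound for one state follows from $\operatorname{erf}z\le2z/\sqrt\pi$. $\square$
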